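\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcB}{\mathcal B}
\newcommand{\mcF}{\mathcal F}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcN}{\mathcal N}
\newcommand{\im}{\mathrm i}
\newcommand{\df}{\,\mathrm d}
\newcommand{\vp}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\pt}{\partial}
\newcommand{\Sn}{\mathrm S}
\DeclareMathOperator{\Real}{Re}
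\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Localized Boundary Observability and the Cost of Fast Observation for a Class of Degenerate Schr\"odinger Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Schr\"odinger equation on $(0,1)^d$, $d\ge2$, with the degenerate matrix $A=\operatorname{diag}(x_1^{\alpha_1},\dots,x_d^{\alpha_d})$, $\alpha_i\in[0,2)$. For $d=2$ and $\alpha_i\in(0,1)$, Yang, Gu, Zhao and Zhou proved that the energy is observable from the two entire sides $\{x_i=1\}$ in a time larger than an explicit $T_0\ge2\sqrt2$.

We show that, when all $\alpha_i$ are positive, an open subset of the space-time boundary observes the energy if and only if it meets each of the $d$ faces $\{x_i=1\}$. There is no restriction on the time. If a cube of side $\e$ is observed in each of these faces during a time $T\le1$, the observability constant is at most
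\[
\exp\big(C\e^{-q}/T\big),
\]
where $q$ depends only on $d$, and $C$ is uniform for $\max_i\alpha_i\le\bar\alpha<2$. The order $1/T$ in the exponent is optimal.

We also treat observation on the degenerate faces. If an open set meets, for each $i$, either $\{x_i=1\}$ or a face $\{x_i=0\}$ with $\alpha_i<1$, we identify the observed norm exactly. It is an anisotropic Sobolev norm, of order $1$ in the direction $x_i$ when $\{x_i=1\}$ is met and of order $(4-3\alpha_i)/(4-2\alpha_i)$ otherwise.
\end{abstract}

\section{Introduction}\label{S1}

Let $d\ge2$, $\Omega=(0,1)^d$, $T>0$, $Q=\Omega\times(0,T)$ and $\Sigma=\pt\Omega\times(0,T)$. We are concerned with boundary observation of the system
\begin{equation}\label{eq}
\begin{cases}
\im\pt_t\vp-\operatorname{div}(A\nabla\vp)=0,&\text{in }Q,\\
\vp=0,&\text{on }\Sigma,\\
\vp(0)=\vp^0,&\text{in }\Omega,
\end{cases}
\end{equation}
where
\[
A=\operatorname{diag}(x_1^{\alpha_1},\dots,x_d^{\alpha_d}),\qquad \alpha_i\in[0,2).
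\]
The boundary condition is understood through the weighted space $H_0^1(\Omega;A)$ of Section \ref{S2}. For $j=0,1$, let $\Gamma_i^j$ be the open face of $\Omega$ contained in $\{x_i=j\}$. The observed quantity is the conormal derivative $\pt_{\nu_A}\vp=A\nabla\vp\cdot\nu$, which is the usual normal derivative on $\Gamma_i^1$. We ask for which open sets $G\subset\Sigma$, and with which constant, one has
\begin{equation}\label{obs}
\|\vp^0\|_{H_0^1(\Omega;A)}^2\le K\iint_G|\pt_{\nu_A}\vp|^2\df S\df t
\quad\text{for all }\vp^0\in H_0^1(\Omega;A).
\end{equation}
Such inequalities are dual to exact controllability \cite{Lions}. Only the observability side is discussed here.

For the Dirichlet Laplacian on a rectangle, Ramdani, Takahashi, Tenenbaum and Tucsnak \cite{RTTT} proved that an open part of the boundary observes the energy in some time if and only if it contains a horizontal and a vertical segment. Tenenbaum and Tucsnak \cite{TT} showed that any time suffices, and gave explicit bounds for the constant. Rosier and Zhang \cite{RZ} treated neighborhoods of a vertex in every dimension, and noted in \cite[Remark 2.9]{RZ} that it was unclear whether the approach of \cite{RTTT} extends to $d\ge3$. Miller \cite{Miller} obtained costs of order $e^{C/T}$ under geometric control and for product situations, such as the observation of an entire end of a cylinder. For small boundary pieces we know of no published bound of this order, even for the Laplacian on the square. In the related problem of interior observation of a torus from a small open set, the recent bound of Le Balc'h and Yu \cite{LY} is an iterated exponential.

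For degenerate equations, the one-dimensional spectral theory is developed in \cite{Gueye,CMV}, and a one-dimensional degenerate Schr\"odinger equation is studied in \cite{FMS}. Multi-dimensional results are recent; see \cite{YSWZ} for a single degenerate side and \cite{YSGZ} for an interior degeneracy point. Our starting point is the main theorem of Yang, Gu, Zhao and Zhou \cite{YGZZ}. By shape design and multiplier identities, they prove \eqref{obs} for
\begin{equation}\label{source}
d=2,\quad 0<\alpha_1\le\alpha_2<1,\quad G=(\Gamma_1^1\cup\Gamma_2^1)\times(0,T),\quad T>T_0=\frac{4\sqrt2}{(1-\alpha_1)(2-\alpha_2)}.
\end{equation}

When entire faces are observed, the restriction $T>T_0$ can be removed by separation of variables and a one-dimensional inequality, as in \cite{Miller}. The difficulty lies in observing small pieces. The tangential eigenfunctions are then no longer orthogonal, and the trace does not display the normal frequency. Moreover, the frequencies are zeros of Bessel functions. They do not form a lattice, and there is no reflection onto a torus. Their deviation from a lattice is only polynomially small, so it cannot be neglected next to a cost $e^{C/T}$.

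We isolate each mode by an explicit spectral multiplier which acts locally on the trace. The construction uses several known ideas. Descent through sublattices is familiar from the work on tori \cite{AM,BZ}; we carry it out with the decomposition of Frank and Tardos \cite{FT}. Functions of an operator are localized by finite speed of propagation, as in \cite{CGT,Miller}. The passage from single coefficients to an $\ell^2$ estimate follows the theory of nonharmonic series \cite{Kahane,Jaffard}. For nearly tangential modes we use a finite-difference argument of the kind used for integer points on curves \cite{BP}. To compensate for the missing lattice, we recover the integer index of a mode, including its normal component, as a holomorphic function of the observed frequencies, by means of the phase of the Hankel functions.

Section \ref{S2} introduces the spaces, the spectrum and the conormal derivative. Section \ref{S3} constructs the multipliers, and Section \ref{S4} derives the observability inequalities. The facts needed about Bessel functions are proved in Section \ref{S5}.

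The main results, valid for all $d\ge2$ and $\alpha_i\in[0,2)$, are the following.
\begin{itemize}
\item Theorem \ref{Tnorm} identifies the norm observed on any open $G\subset\Sigma$ which meets, in each direction $i$, either $\Gamma_i^1\times(0,T)$ or $\Gamma_i^0\times(0,T)$ with $\alpha_i<1$.
\item Corollary \ref{Ciff} characterizes the open sets satisfying \eqref{obs}, for every $T>0$. When all $\alpha_i>0$, they are the sets meeting every $\Gamma_i^1\times(0,T)$.
\item Theorem \ref{Tcost} gives $K\le\exp(C\e^{-q}/T)$ for $T\le1$ when a cube of side $\e$ is observed in each $\Gamma_i^1$, and shows that $K\ge ce^{c/T}$ even for $G=\Sigma$. The constants are uniform for $\max_i\alpha_i\le\bar\alpha<2$.
\end{itemize}
In particular, $T_0$ in \eqref{source} is not a minimal time, and observability does not deteriorate as $\alpha_1\to1$.

\section{Preliminary}\label{S2}

We fix $\bar\alpha<2$ and assume $\alpha_i\in[0,\bar\alpha]$ for all $i$. Unless otherwise stated, $C$, $c$ and the constants in $O(\cdot)$ depend only on $d$ and $\bar\alpha$. For vectors, $|\cdot|$ is the maximum norm. We write $\N^*=\{1,2,\dots\}$.

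\subsection{Energy spaces}

Let $H_0^1(\Omega;A)$ be the closure of $C_0^\infty(\Omega)$ for the norm whose square is $\int_\Omega(|u|^2+A\nabla u\cdot\nabla\bar u)\df x$. Let $\mcA=-\operatorname{div}(A\nabla\,\cdot)$ be the self-adjoint operator in $L^2(\Omega)$ associated with the form $\int_\Omega A\nabla u\cdot\nabla\bar v\df x$ on this space. The operators $\mcA^{(i)}=-\pt_x(x^{\alpha_i}\pt_x)$ in $L^2(0,1)$ are defined in the same way. By Lemma \ref{Lspec} below, $\mcA\ge c$, so we may use the norm
\[
\|u\|_{H_0^1(\Omega;A)}^2=\int_\Omega A\nabla u\cdot\nabla\bar u\df x .
\]

\subsection{Spectrum of $\mcA$}

Put
\[
\kappa_i=\frac{2-\alpha_i}2,\qquad \mu_i=\frac{|1-\alpha_i|}{2-\alpha_i},\qquad a_i=\pi\kappa_i,\qquad \beta_i=\frac{\mu_i}2-\frac14 .
\]
Let $j_{\mu,n}$ be the $n$-th positive zero of the Bessel function $J_\mu$. As in \cite{Gueye,CMV}, set
\[
\omega_{i,n}=\kappa_ij_{\mu_i,n},\qquad
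\Phi_{i,n}(x)=\frac{\sqrt{2\kappa_i}}{|J_{\mu_i}'(j_{\mu_i,n})|}\,x^{\frac{1-\alpha_i}2}J_{\mu_i}(j_{\mu_i,n}x^{\kappa_i}).
\]
For $k\in(\N^*)^d$, let $\Phi_k(x)=\prod_i\Phi_{i,k_i}(x_i)$ and $\lambda_k=\sum_i\omega_{i,k_i}^2$. The boundary fluxes are
\[
b_{i,n}^1=\Phi_{i,n}'(1),\qquad b_{i,n}^0=-\lim_{x\to0}x^{\alpha_i}\Phi_{i,n}'(x).
\]

\begin{definition}\label{Dorder}
The \emph{order} of a face is defined by
\[
s(\Gamma_i^1)=1,\qquad
s(\Gamma_i^0)=\frac{4-3\alpha_i}{4-2\alpha_i}\ \text{ if }\alpha_i<1,\qquad
s(\Gamma_i^0)=0\ \text{ if }\alpha_i\ge1 .
\]
For a relatively open set $G\subset\Sigma$, let $s_i(G)$ be the largest order of a face $\Gamma\in\{\Gamma_i^0,\Gamma_i^1\}$ such that $G$ meets $\Gamma\times(0,T)$. If there is no such face, put $s_i(G)=0$.
\end{definition}

Every positive order belongs to $(\frac12,1]$. This will be essential in the proof of Theorem \ref{Tnorm}.

\begin{lemma}\label{Lspec}
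The families $(\Phi_{i,n})_n$ and $(\Phi_k)_k$ are orthonormal bases of eigenfunctions of $\mcA^{(i)}$ and $\mcA$, with eigenvalues $\omega_{i,n}^2$ and $\lambda_k$. Moreover:
\begin{enumerate}
\item[\rm(i)] $c\le\omega_{i,n}-\omega_{i,n-1}\le C$ for $n\ge1$, where $\omega_{i,0}=0$.
\item[\rm(ii)] $\omega_{i,n}^2=a_i^2(n+\beta_i)^2+O(1)$.
\item[\rm(iii)] There are $z_0=z_0(\bar\alpha)$ and holomorphic functions $\mcN_i$ on $\{\Real z>z_0\}$ such that $|\mcN_i'|\le C$, and $\mcN_i(\omega_{i,n})=n$ whenever $\omega_{i,n}>z_0$.
\item[\rm(iv)] $\int_I\Phi_{i,n}^2\df x\ge c|I|^3$ for every interval $I\subset(0,1)$.
\item[\rm(v)] $|b_{i,n}^1|=\sqrt{2\kappa_i}\,\omega_{i,n}$. If $\alpha_i\ge1$, then $b_{i,n}^0=0$. If $\alpha_i<1$, then $|b_{i,n}^0|n^{-s(\Gamma_i^0)}$ lies between two positive constants depending on $\alpha_i$.
\end{enumerate}
\end{lemma}

The proof is given in Section \ref{S5}.

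\begin{lemma}\label{Lspeed}
Let $I\subset(0,1)$ be an open interval whose open $r$-neighborhood $I^r$ is contained in $(0,1)$, and let $|y|\le r$. If $f\in C_0^\infty(I)$, then $\cos(y\sqrt{\mcA^{(i)}})f\in C_0^\infty(I^r)$. Consequently,
\[
\mathbf 1_I\cos(y\sqrt{\mcA^{(i)}})=\mathbf 1_I\cos(y\sqrt{\mcA^{(i)}})\mathbf 1_{I^r}.
\]
\end{lemma}

\begin{proof}
Near the compact set $\supp f+[-r,r]\subset I^r$, the equation $u_{yy}=(x^{\alpha_i}u_x)_x$ is strictly hyperbolic, with smooth coefficients and speed at most $1$. Its classical solution with data $(f,0)$ stays supported in this set for $|y|\le r$. Hence it solves $u''+\mcA^{(i)}u=0$, and it equals $\cos(y\sqrt{\mcA^{(i)}})f$ by uniqueness. The identity follows by density and by taking adjoints.
\end{proof}

\subsection{Weak solution}

Write $\vp_k^0=(\vp^0,\Phi_k)_{L^2(\Omega)}$. The solution of \eqref{eq} is $\vp(t)=\sum_ke^{\im\lambda_kt}\vp_k^0\Phi_k$; we regard it as defined for all $t\in\R$. For $\mathbf s=(s_1,\dots,s_d)\in[0,1]^d$, let $H^{\mathbf s}$ be the space of all $\vp^0\in L^2(\Omega)$ for which
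\[
\|\vp^0\|_{\mathbf s}^2=\sum_{i=1}^d\|(\mcA^{(i)})^{s_i/2}\vp^0\|_{L^2(\Omega)}^2=\sum_k\Big(\sum_{i=1}^d\omega_{i,k_i}^{2s_i}\Big)|\vp_k^0|^2<\infty .
\]
Thus $H^{(1,\dots,1)}=H_0^1(\Omega;A)$, with the same norm. If $\vp^0$ is a finite combination of eigenfunctions, then
\begin{equation}\label{trace}
\pt_{\nu_A}\vp=\sum_kb_{i,k_i}^j\vp_k^0\,e^{\im\lambda_kt}\prod_{l\ne i}\Phi_{l,k_l}(x_l)\quad\text{on }\Gamma_i^j\times\R .
\end{equation}

\begin{lemma}\label{Ldirect}
For such $\vp^0$ and every bounded interval $I$,
\[
\iint_{\Gamma_i^j\times I}|\pt_{\nu_A}\vp|^2\df S\df t\le C(1+|I|)\sum_k|b_{i,k_i}^j|^2|\vp_k^0|^2 .
\]
\end{lemma}

\begin{proof}
Apply Parseval's identity in the variables $x_l$, $l\neq i$. For fixed $(k_l)_{l\ne i}$, the numbers $\lambda_k$ are $c$-separated by Lemma \ref{Lspec}(i). The upper half of Ingham's inequality \cite{Ingham} states that $\int_I|\sum g_ne^{\im\tau_nt}|^2\df t\le C(1+|I|)\sum|g_n|^2$ for $c$-separated real numbers $\tau_n$. This gives the result.
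\end{proof}

By continuity, $\pt_{\nu_A}\vp\in L^2(\Gamma_i^j\times I)$ is therefore defined for all $\vp^0\in H^{\mathbf s}$ with $s_i\ge s(\Gamma_i^j)$. It suffices to prove the observability inequalities for finite combinations of eigenfunctions.

\section{Spectral multipliers}\label{S3}

This section prepares the observation of a face normal to the first coordinate. The other directions are obtained by relabeling.

\subsection{Preliminary results for multipliers}

Given a mode $k\in(\N^*)^d$, put $o_l=\omega_{l,k_l}$. To another mode $m$ we attach
\[
h=m-k=(h_1,h'),\qquad \tau=\lambda_m-\lambda_k,\qquad \xi=(\xi_l)_{l\ge2},\quad \xi_l=\omega_{l,m_l}-o_l .
\]
By Lemma \ref{Lspec}(ii),
\begin{equation}\label{tau}
\tau=w\cdot h+\sum_{l=1}^da_l^2h_l^2+O(1),\qquad w_l=2a_l^2(k_l+\beta_l)\in[ck_l,Ck_l].
\end{equation}
Put $c_0=\frac12\pi^2(1-\bar\alpha/2)^2$, so that $\sum_la_l^2h_l^2\ge2c_0|h|^2$. For $\rho\ge1$ let
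\[
\mcB_\rho=\{m:\ |\tau|\le3\rho^2,\ |\xi|\le3\rho\}.
\]
Lemma \ref{Lspec}(i) gives $|h'|\le C|\xi|$ and
\[
c|h_1|k_1\le|\omega_{1,m_1}^2-o_1^2|\le|\tau|+C|\xi|(|\xi|+|k|).
\]
Hence there is $C_0$ such that, for $m\in\mcB_\rho$,
\begin{equation}\label{box}
|h'|\le C_0\rho,\qquad\text{and}\qquad |h|\le C_0\rho\ \text{ if }k_1=|k|\ge\rho .
\end{equation}

\begin{definition}
A function $F$ on $(\N^*)^d$ is a \emph{multiplier of type $(t,r)$ and cost $M$} if
\[
F(m)=\int e^{\im y_1\lambda_m}\prod_{l\ge2}\cos(y_l\omega_{l,m_l})\df\mathfrak m(y)
\]
for a complex measure $\mathfrak m$ on $[-t,t]\times[-r,r]^{d-1}$ of total variation at most $M$. It \emph{isolates $k$ with error $\delta$} if $F(k)=1$ and $|F(m)|\le\delta$ for all $m\ne k$.
\end{definition}

A multiplier is bounded by its cost. In a product of multipliers, the types add and the costs multiply, because $2\cos x\cos y=\cos(x+y)+\cos(x-y)$.

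Let $\mcF(r,M)$ be the set of functions $f(x)=\int e^{\im xy}\df\mathfrak m(y)$ on $\R$, where $\mathfrak m$ is supported in $[-r,r]$ and has total variation at most $M$. This set is invariant under translations, and products obey the same rule as above. If $f_1\in\mcF(t,M_1)$ and $f_l\in\mcF(r,M_l)$ for $l\geq2$, then
\begin{equation}\label{tensor}
f_1(\lambda_m)\prod_{l\ge2}\big(f_l(\omega_{l,m_l})+f_l(-\omega_{l,m_l})\big)
\end{equation}
is a multiplier of type $(t,r)$ and cost $2^{d-1}M_1\cdots M_d$.

Write $\Sn(x)=\sin x/x$. For $y>0$ we have $\Sn(yx)\in\mcF(y,1)$ and $x\Sn(yx)\in\mcF(y,1/y)$. For $t,V>0$, the even function $f_{t,V}(x)=\Sn(3x/V)^{2\lfloor tV/6\rfloor}$ satisfies
\begin{equation}\label{loc}
f_{t,V}\in\mcF(t,1),\qquad f_{t,V}\ge0,\qquad f_{t,V}(0)=1,\qquad f_{t,V}(x)\le e^{2-tV/3}\ \text{ for }|x|\ge V .
\end{equation}
If $f\in\mcF(t,1)$ and $g\in\mcF(r,1)$ are even, nonnegative and equal to $1$ at $0$, put
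\[
\Theta[f,g](m)=f(\tau)\prod_{l\ge2}\frac{g(\omega_{l,m_l}-o_l)+g(\omega_{l,m_l}+o_l)}{1+g(2o_l)} .
\]
This is a multiplier of type $(t,r)$ and cost $2^{d-1}$, equal to $1$ at $k$. Since $\omega_{l,m_l}+o_l\ge|\xi_l|$,
\begin{equation}\label{Theta}
0\le\Theta[f,g](m)\le2^{d-1}\min\Big\{f(\tau),\ \sup_{|x|\ge|\xi|}g(x)\Big\}.
\end{equation}

\begin{lemma}\label{Lnear}
Let $0<r\le\frac12$, $N\in\N^*$ and $t\ge r/N$. For every $k$ there is a multiplier $E$ of type $(2t,r)$ and cost $r^{-CN}$ such that $E(k)=1$ and
\[
E(m)=0\ \text{ if }0<|h|\le N,\qquad |E(m)|\le r^{-CN}e^{-c_0tN^2/3}\ \text{ if }\tau\ge c_0N^2 .
\]
\end{lemma}

\begin{proof}
Let $l\ge2$. List the nonzero numbers $\pm\omega_{l,n}-o_l$, with $n\ge1$ and $|n-k_l|\le N$, as $\zeta_1,\dots,\zeta_p$ in order of increasing modulus. Then $p\le4N+1$, and $|\zeta_j|\ge cj$ by Lemma \ref{Lspec}(i). The function
\[
f(x)=\prod_{j=1}^p\Big[\Big(1-\frac x{\zeta_j}\Big)\Sn\Big(\frac{rx}p\Big)\Big]
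\]
belongs to $\mcF(r,M)$ with $M=\prod_{j\le p}(1+Cp/(rj))\le(C/r)^p$, because $p!\ge(p/e)^p$. The factor $E_l=f(\omega_{l,m_l}-o_l)+f(-\omega_{l,m_l}-o_l)$ equals $1$ if $h_l=0$ and vanishes if $0<|h_l|\le N$.

Next let $\zeta_n'=\omega_{1,n}^2-o_1^2$, so that $|\zeta_n'|\ge c|n-k_1|^2$, and put
\[
E_1=\prod_{n\ge1,\ 0<|n-k_1|\le N}\Big[\Big(1-\frac\tau{\zeta_n'}\Big)\Sn\Big(\frac{r\tau}{2N^2}\Big)\Big].
\]
As a function of $\tau$, it belongs to $\mcF(r/N,M)$ with $M=\prod_{j\le N}(1+CN^2/(rj^2))^2\le(C/r)^{2N}$. It equals $1$ at $k$, and it vanishes if $h'=0$ and $0<|h_1|\le N$.

By \eqref{tensor} and \eqref{loc}, $E=f_{t,c_0N^2}(\tau)E_1\cdots E_d$ has the required properties.
\end{proof}

The next lemma is the decomposition of Frank and Tardos \cite{FT}. We include its short proof.

\begin{lemma}\label{LFT}
Let $0<\eta<\frac12$ and $w\in\R^n$. There are an integer $0\le J\le n$, numbers $\sigma_j>0$ and nonzero vectors $v^j\in\Z^n$, $1\le j\le J$, such that the vectors defined by $w^1=w$ and $w^{j+1}=w^j-\sigma_jv^j$ satisfy $w^{J+1}=0$ and
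\[
|v^j|\le\eta^{-n},\qquad \sigma_j\le|w^j|\le\eta^{-n}\sigma_j,\qquad |w^{j+1}|\le\eta\sigma_j .
\]
Moreover, $v_l^j\ne0$ implies $|w_l|\ge\sigma_j/2$.
\end{lemma}

\begin{proof}
If $w^j\ne0$, Dirichlet's approximation theorem gives an integer $1\le q\le\eta^{-n}$ and $v^j\in\Z^n$ with $\big|qw^j/|w^j|-v^j\big|\le\eta$. Put $\sigma_j=|w^j|/q$. Then $|v^j|=q$, and the displayed inequalities hold. If $w_l^j\in\{0,\pm|w^j|\}$, then $w_l^{j+1}=0$. So the support decreases strictly, and the process stops after at most $n$ steps.

The $\sigma_j$ decrease. If $v_l^j\neq0$, let $j'\le j$ be the first index with $v_l^{j'}\ne0$. Then $|w_l|=|w_l^{j'}|\ge(1-\eta)\sigma_{j'}\ge\sigma_j/2$.
\end{proof}

\subsection{Removal of one lattice direction}

From now on, $r_0\in(0,\frac12)$ is a sufficiently small number depending only on $d$ and $\bar\alpha$. The next lemma suppresses the modes with $v\cdot h\ne0$ in a slab around the hyperplane $v\cdot h=0$. On the hyperplane itself the multiplier stays bounded by an absolute constant, although its cost is exponentially large.

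\begin{lemma}\label{Lslab}
Let $0<r\le r_0$ and $\rho\ge r^{-3}$. Let $v\in\Z^d$ satisfy $|v|\le r^{-3d}$. Assume that $k_l\ge\rho/r$ whenever $v_l\ne0$, and that either $v_1=0$ or $k_1=|k|$. Then there is a multiplier $H$ of type $(r/\rho,r)$ and cost $e^\rho$ such that $H(k)=1$ and
\begin{align*}
|H(m)|&\le C&&\text{if }v\cdot h=0,\\
|H(m)|&\le e^{-r\rho/10}&&\text{if }m\notin\mcB_\rho\ \text{ or }\ 0<|v\cdot h|\le r^2\rho .
\end{align*}
\end{lemma}

\begin{proof}
{\it Step 1. Polynomials in the observed frequencies.} Put $p=\lfloor r\rho/4\rfloor$ and
\[
X_1=\frac\tau{\rho^2},\qquad X_l=\frac{\omega_{l,m_l}^2-o_l^2}{\rho(\rho+o_l)}\ \ (l\ge2),\qquad
B=\Theta\big[\Sn(\cdot/\rho^2)^{2p},\Sn(\cdot/\rho)^{2p}\big].
\]
By \eqref{Theta}, $B\le C9^{-p}$ outside $\mcB_\rho$. For $l\ge2$ and either choice of sign in $x=(\pm\omega_{l,m_l}-o_l)/\rho$, we have
\[
X_l=\frac{\rho x^2+2o_lx}{\rho+o_l},
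\]
which is a convex combination of $x^2$ and $2x$. In particular $|X|\le9$ on $\mcB_\rho$. As functions of $x$, we also get $X_l\Sn(x)^2\in\mcF(2,2)$, and hence $X_l^j\Sn(x)^{2p}\in\mcF(2p,2^j)$ for $j\le p$. Similarly, $x^j\Sn(x)^{2p}\in\mcF(2p,1)$ for $j\leq p$.

For a multi-index $\gamma$, write $\|\gamma\|=\sum_l\gamma_l$. It follows from \eqref{tensor} that
\begin{equation}\label{monomial}
X^\gamma B\ \text{ is a multiplier of type }(2p/\rho^2,2p/\rho)\text{ and cost }2^{d+\|\gamma\|},\quad\text{for }\|\gamma\|\le p .
\end{equation}

{\it Step 2. The integer $v\cdot h$ as a holomorphic function of $X$.} On the polydisc $\{z\in\mathbb C^d:|z|<40\}$, and only for those $l$ with $v_l\ne0$, define
\[
W_l(z)=\big(o_l^2+\rho(\rho+o_l)z_l\big)^{1/2}\ \ (l\ge2),\qquad
W_1(z)=\Big(o_1^2+\rho^2z_1-\sum_{l\ge2}\rho(\rho+o_l)z_l\Big)^{1/2}.
\]
For these $l$ we have $o_l\ge c\rho/r$, and the radicand differs from $o_l^2$ by at most $C\rho o_l\le Cro_l^2$. For $l=1$ this uses $k_1=|k|$. So the principal square roots are holomorphic, $|W_l-o_l|\le C\rho$, and $\Real W_l\ge o_l/2>z_0$. If $m\in\mcB_\rho$, then $W_l(X(m))=\omega_{l,m_l}$.

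By Lemma \ref{Lspec}(iii), the holomorphic function
\[
\phi(z)=\sum_{l:\,v_l\ne0}v_l\big(\mcN_l(W_l(z))-k_l\big)
\]
satisfies $\phi(0)=0$, $|\phi|\le Cr^{-3d}\rho$, and $\phi(X(m))=v\cdot h$ for $m\in\mcB_\rho$.

{\it Step 3. Truncation.} Let $N=\lfloor r^2\rho\rfloor\ge r^2\rho/2$ and $g=\prod_{j=1}^N(1-\phi^2/j^2)$. Since $N!\ge(N/e)^N$, on the polydisc we have
\[
|g|\le M:=(Cr^{-3d-2})^{2N},\qquad \log M\le Cr^2\rho\log(1/r).
\]
The Taylor coefficients of $g$ at $0$ satisfy $|g_\gamma|\le M36^{-\|\gamma\|}$. Let $P$ be the Taylor polynomial of total degree $p$. Then $|g-P|\le2^dM2^{-p}$ for $|z|\le9$. By \eqref{monomial}, $P(X)B$ is a multiplier of cost $CM$.

Put $H=P(X)B\cdot B$. It has type $(r/\rho,r)$ and cost $CM\le e^\rho$, and $H(k)=1$. Outside $\mcB_\rho$ we have $|H|\le CM9^{-p}$. In $\mcB_\rho$ we have
\[
|H(m)|\le C\Big|\prod_{j=1}^N\Big(1-\frac{(v\cdot h)^2}{j^2}\Big)\Big|+CM2^{-p}.
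\]
Finally, $r\rho\ge r^{-2}$ and $\frac14\log2>\frac1{10}$, so $CM2^{-p}\le e^{-r\rho/10}$ when $r_0$ is small. The lemma follows.
\end{proof}

\subsection{Transversal modes}

\begin{proposition}\label{Ptrans}
Let $0<r\le r_0$, $R\ge r^{-3}$ and $L=r^{-(3d+8)}$. Every $k$ with $k_1=|k|$ is isolated, with error $e^{-R}$, by a multiplier of type $((d+2)r/R,(d+1)r)$ and cost $\exp(L^{d+1}R)$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{LFT}, with $\eta=r^3$, to the vector $w$ in \eqref{tau}. Put
\[
\rho_j=L^{d+1-j}R\quad(1\le j\le d+1),\qquad \Lambda_j=\{h\in\Z^d:\ v^1\cdot h=\dots=v^j\cdot h=0\},
\]
with $\Lambda_0=\Z^d$. Note that $w\cdot h=w^j\cdot h$ on $\Lambda_{j-1}$. Let $j_*$ be the first $j\le J$ with $\sigma_j<r^{-3}\rho_j$, or $j_*=J+1$ if there is none.

{\it Step 1. The indices $j<j_*$.} If $v_l^j\ne0$, then $k_l\ge c\sigma_j\ge\rho_j/r$. In particular $k_1\ge\rho_j$. Let $H_j$ be given by Lemma \ref{Lslab} for $v^j$ and $\rho_j$.

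Suppose that $h\in\Lambda_{j-1}$ and $m\in\mcB_{\rho_j}$. By \eqref{box} and \eqref{tau}, $|h|\le C_0\rho_j$ and $|w^j\cdot h|\le C\rho_j^2$. Hence
\[
|v^j\cdot h|\le\frac{|w^j\cdot h|+|w^{j+1}\cdot h|}{\sigma_j}\le Cr^3\rho_j\le r^2\rho_j .
\]
Therefore
\begin{equation}\label{Hj}
|H_j(m)|\le C\ \text{ if }h\in\Lambda_j,\qquad |H_j(m)|\le e^{-r\rho_j/10}\ \text{ if }h\in\Lambda_{j-1}\setminus\Lambda_j .
\end{equation}

{\it Step 2. The last lattice.} Let $\rho=\rho_{j_*}$ and $N=\lceil r^{-3d-4}\rho\rceil$. Then $|w^{j_*}|\le r^{-3d-3}\rho\le rN$. For $h\in\Lambda_{j_*-1}$ with $|h|>N$, \eqref{tau} gives
\[
\tau\ge2c_0|h|^2-dr|h|^2-C\ge c_0N^2 .
\]
Let $E$ be given by Lemma \ref{Lnear} with $t=r/\rho$. Its cost is $r^{-CN}\le e^{N/r}\le\exp(r^{-3d-6}\rho)$. Since $c_0tN^2/3\ge2N/r$, we obtain
\begin{equation}\label{Elast}
|E(m)|\le e^{-N/r}\le e^{-2R}\quad\text{if }h\in\Lambda_{j_*-1}\setminus\{0\}.
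\end{equation}

{\it Step 3. The product.} Put $F=E\prod_{j<j_*}H_j$. It has the stated type, $F(k)=1$, and its cost is at most $\exp(2r^{-3d-6}\rho_1)\le\exp(L^{d+1}R)$. If $h\in\Lambda_{j_*-1}\setminus\{0\}$, then \eqref{Hj} and \eqref{Elast} give $|F(m)|\le Ce^{-2R}\le e^{-R}$.

Every other $h\ne0$ lies in $\Lambda_{j-1}\setminus\Lambda_j$ for some $j<j_*$. The factors $H_1,\dots,H_{j-1}$ are then bounded by $C$. The factors $H_{j+1},\dots,H_{j_*-1},E$ are bounded by their costs, whose product is at most $\exp(2r^{-3d-6}\rho_{j+1})=\exp(2r^2\rho_j)$. Thus
\[
|F(m)|\le C\exp\big(2r^2\rho_j-r\rho_j/10\big)\le e^{-r\rho_j/20}\le e^{-R},
\]
because $\rho_j\ge LR$.
\end{proof}

\subsection{Nearly tangential modes}

When the observed faces have different orders, the face which sees a mode most strongly need not be transversal to it. The next proposition covers this situation, without an explicit cost.

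\begin{proposition}\label{Ptang}
Fix $\alpha_1,\dots,\alpha_d$, an exponent $\theta\in(\frac12,1]$, and $t,r,\delta>0$. There is $M$ such that every $k$ with $k_1\ge|k|^\theta$ is isolated, with error $\delta$, by a multiplier of type $(t,r)$ and cost $M$.
\end{proposition}

\begin{proof}
Since $t$ and $r$ are arbitrary, we may assume $r\le r_0$ and aim at the type $((d+2)t,(d+1)r)$. It suffices to prove that every sequence of modes with $k_1\ge|k|^\theta$ has a subsequence along which such multipliers exist with bounded cost. We omit the index of the sequence. Limits, and the word ``eventually'', refer to this index, and we pass to subsequences freely.

If $k$ is constant, \eqref{tau} shows that $\tau\ge c_0N^2$ for $|h|>N$ once $N$ is large, and Lemma \ref{Lnear} concludes the proof. We may thus assume that $k_1\to\infty$ and that each $k_l$, $l\ge2$, is constant or tends to infinity.

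{\it Step 1. The limiting set.} Write $k=(k_1,k')$. Consider a fixed $h'\in\Z^{d-1}$ such that $k'+h'\in(\N^*)^{d-1}$ eventually. Let $m(h')$ be a mode of the form $(m_1,k'+h')$ which minimizes $|\tau|$. By a diagonal extraction, for each such $h'$ the sequence $|\tau(m(h'))|$ is bounded or tends to infinity. Let $Z$ be the set of those $h'$ for which it is bounded. We have $0\in Z$ and $m(0)=k$.

Since $|k|\le k_1^{1/\theta}=o(k_1^2)$, a mode $(m_1,k'+h')$ with bounded $\tau$ satisfies $m_1\ge ck_1$ eventually. Also, $\omega_{1,n+1}^2-\omega_{1,n}^2\ge cn$. Hence, for each $V>0$, the following holds eventually:
\begin{equation}\label{limitset}
|\tau|\le V\text{ and }|\xi|\le V\quad\Longrightarrow\quad m=m(h')\text{ for some }h'\in Z\text{ with }|h'|\le CV .
\end{equation}

Let $Y=k_1+\beta_1$. Define $u=(u_l)_{l\ge2}$ by $u_l=w_l/(a_1^2Y)$ if $k_l\to\infty$, and $u_l=0$ otherwise. Then $|u|\le CY^{1/\theta-1}=o(Y)$. For $h'\in Z$ and $m=m(h')$, \eqref{tau} gives
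\[
(m_1+\beta_1)^2=Y^2-Y\,u\cdot h'+O_{h'}(1),
\]
where $O_{h'}$ allows a constant depending on $h'$ and on the sequence. Therefore
\begin{equation}\label{h1}
h_1=Y\Big(\Big(1-\frac{u\cdot h'}Y\Big)^{1/2}-1\Big)+O_{h'}(1/Y).
\end{equation}

Apply Lemma \ref{LFT} to $u$ with $\eta=r^3$, and denote the remainders by $u^j$. We may assume that $J$ and the vectors $v^j$ are constant, that each $\sigma_j$ is bounded or tends to infinity, and that $u^j/\sigma_j\to e^j$. Then $|e^j-v^j|\le r^3$, and $v^j_l\neq0$ only if $k_l\to\infty$. Let $j_*\le d$ be the first $j$ for which $\sigma_j$ is bounded, or $J+1$ if there is none. Put $Z_0=Z$ and
\[
Z_j=\{h'\in Z:\ v^1\cdot h'=\dots=v^j\cdot h'=0\}.
\]

{\it Step 2. For $j<j_*$, there are $p\ge2$ and $C'$ such that}
\begin{equation}\label{sublinear}
|e^j\cdot h'|\le C'(1+|h'|)^{1-1/p}\quad\text{for all }h'\in Z_{j-1}.
\end{equation}
Write $\sigma=\sigma_j$ and $t_i=\sigma^iY^{1-i}$. Then $t_1\to\infty$. Since $\sigma\le|u|$, we have $t_i\le C^iY^{1-i(2-1/\theta)}$, which tends to $0$ for large $i$ because $\theta>\frac12$. Let $p\ge2$ be the least index with $\liminf t_p=0$, and pass to a subsequence on which $t_p\to0$. Then
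\[
t_{p+1}=t_p\sigma/Y=o(t_p),\qquad Yt_p=\sigma t_{p-1}\to\infty .
\]
On $Z_{j-1}$ we have $u\cdot h'=u^j\cdot h'$. Expanding the square root in \eqref{h1}, we find, for each $h'\in Z_{j-1}$,
\begin{equation}\label{expand}
h_1=\Pi(h')+(-1)^p\binom{1/2}p\,t_p\big((e^j\cdot h')^p+o(1)\big).
\end{equation}
Here $\Pi$ is a polynomial of degree less than $p$, whose coefficients vary along the sequence but do not depend on $h'$.

Let $(n_{h'})$ be a finitely supported family of integers on $Z_{j-1}$ such that $\sum n_{h'}P(h')=0$ for all polynomials $P$ of degree less than $p$. By \eqref{expand}, the integer $\sum n_{h'}h_1(h')$ tends to $0$, so it vanishes eventually. Dividing by $t_p$, we get
\begin{equation}\label{relation}
\sum n_{h'}(e^j\cdot h')^p=0 .
\end{equation}
Now consider the evaluations at points of $Z_{j-1}$ as linear forms on the polynomials of degree less than $p$. Choose a maximal independent family among them, and a polynomial $P$ of degree less than $p$ which agrees with $(e^j\cdot h')^p$ at the corresponding points. Every other evaluation is a rational combination of the chosen ones, since all the points are integral. By \eqref{relation}, $(e^j\cdot h')^p=P(h')$ on all of $Z_{j-1}$. This proves \eqref{sublinear}.

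{\it Step 3. The last set $Z_{j_*-1}$.} For $h'\in Z_{j_*-1}$, the sequence $u\cdot h'=u^{j_*}\cdot h'$ is bounded. By \eqref{h1}, so is $h_1$. After another diagonal extraction, $h=m(h')-k$ is eventually a fixed vector for each such $h'$. By \eqref{tau}, $w\cdot h$ is bounded for each of these vectors. Choosing among them a basis of their linear span, we obtain a single constant $C''$ such that $|w\cdot h|\le C''|h|$ for all of them, along the whole sequence. Hence, if $N$ is large, each of these vectors with $|h|>N$ satisfies $\tau\ge c_0N^2$ eventually.

{\it Step 4. Descending induction.} We claim the following for $j=j_*-1,\dots,0$. For every $\delta'>0$ there are multipliers $F$ of type $((j_*+1-j)t,(j_*-j)r)$ and bounded cost, with $F(k)=1$, such that for each $h'\in Z_j\setminus\{0\}$ we eventually have $|F(m(h'))|\le\delta'$.

For $j=j_*-1$, this follows from Step 3 and Lemma \ref{Lnear} with $N$ large.

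Suppose the claim holds for some $j\ge1$. Take $F$ for the tolerance $\delta'/C$, where $C$ is the constant in Lemma \ref{Lslab}, and let $M'$ bound its cost. Choose a fixed $\rho\ge\max\{r^{-3},r/t\}$ so large that $M'e^{-r\rho/10}\le\delta'$ and
\[
|v^j\cdot h'|\le|e^j\cdot h'|+dC_0r^3\rho\le r^2\rho\quad\text{for all }h'\in Z_{j-1}\text{ with }|h'|\le C_0\rho .
\]
This is possible by \eqref{sublinear}. Lemma \ref{Lslab} eventually applies to $v=(0,v^j)$ and gives a multiplier $H$. At the modes $m(h')$, we have $|H|\le C$ for $h'\in Z_j$. By \eqref{box}, we have $|H|\le e^{-r\rho/10}$ for $h'\in Z_{j-1}\setminus Z_j$. Thus $FH$ proves the claim for $j-1$.

{\it Step 5. Conclusion.} Take $F$ from the claim with $j=0$ and $\delta'=2^{-d}\delta$, and multiply it by $\Theta[f_{t,V},f_{r,V}]$. If $V$ is large, \eqref{loc} and \eqref{Theta} show that the product is bounded by $\delta$ wherever $|\tau|>V$ or $|\xi|>V$. By \eqref{limitset}, the remaining modes are eventually of the form $m(h')$, with $h'$ in a fixed finite subset of $Z$. At those with $h'\ne0$, the product is eventually bounded by $\delta$ as well. Its type is at most $((d+2)t,(d+1)r)$, and its cost is bounded.
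\end{proof}

\section{Observability}\label{S4}

\subsection{Observability for a prescribed set of modes}

For $m=(m_1,m')$, put $\Psi_{m'}=\prod_{l\ge2}\Phi_{l,m_l}$.

\begin{lemma}\label{Lreduce}
Let $0<\e\le1$ and $0<T\le1$. Let $U\subset(0,1)^{d-1}$ be an open cube of side $\e$, with edges parallel to the axes, and let $I$ be an interval of length $T$. Suppose that every mode in a set $\mcK\subset(\N^*)^d$ is isolated, with error $\delta$, by a multiplier of type $(T/8,\e/8)$ and cost $M$. Then every finite sum $\psi=\sum_mg_me^{\im\lambda_mt}\Psi_{m'}$ satisfies
\[
\Big(\sum_{k\in\mcK}|g_k|^2\Big)^{1/2}\le\frac C{T\e^{3d}}\Big(M\|\psi\|_{L^2(U\times I)}+\delta\Big(\sum_m|g_m|^2\Big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $D_0=U\times I$. Let $D_1$ and $D_2$ be the concentric boxes obtained by multiplying all sides by $\frac34$ and $\frac12$. To a multiplier $F$ with measure $\mathfrak m$ we associate the operator
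\[
(\mathbf F\psi)(\cdot,t)=\int\prod_{l\ge2}\cos\big(y_l\sqrt{\mcA^{(l)}}\big)\,\psi(\cdot,t+y_1)\df\mathfrak m(y).
\]
It multiplies the coefficient $g_m$ by $F(m)$. Suppose that $F$ has type $(T/8,\e/8)$ and cost $M$. By Lemma \ref{Lspeed}, $\mathbf F\psi=\mathbf F(\mathbf 1_{D_j}\psi)$ on $D_{j+1}$, for $j=0,1$. Since the cosine operators are contractions,
\begin{equation}\label{local}
\|\mathbf F\psi\|_{L^2(D_{j+1})}\le M\|\psi\|_{L^2(D_j)} .
\end{equation}

Let $\chi(x)=\Sn(x/16)^2\in\mcF(\frac18,1)$, and for $\lambda\in\R$ put
\[
B_k(\lambda,m')=\chi(T(\lambda-\lambda_k))\prod_{l\ge2}\Big(\chi\big(\e(\omega_{l,m_l}-\omega_{l,k_l})\big)+\chi\big(\e(\omega_{l,m_l}+\omega_{l,k_l})\big)\Big).
\]
Then $B_k(m):=B_k(\lambda_m,m')$ is a multiplier of type $(T/8,\e/8)$. It is nonnegative and symmetric in $k$ and $m$, and $B_k(k)\ge1$. We sum first over $k_1$, using that the $\lambda_k$ are then $c$-separated, and next over $k_2,\dots,k_d$. This gives
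\begin{equation}\label{sumB}
\sum_kB_k(\lambda,m')\le CT^{-1}\e^{1-d}\quad\text{for all }\lambda,\ m' .
\end{equation}
On $L^2((0,1)^{d-1}\times\R)$, the operator $\mathbf B_k$ multiplies the time Fourier transform of the $\Psi_{m'}$-coefficient by $B_k(\lambda,m')$. Since $B_k\le2^{d-1}$, Plancherel's theorem and \eqref{sumB} yield
\begin{equation}\label{square}
\sum_k\|\mathbf B_k\psi\|_{L^2(D_1)}^2\le\sum_k\|\mathbf B_k(\mathbf 1_{D_0}\psi)\|_{L^2}^2\le CT^{-1}\e^{1-d}\|\psi\|_{L^2(D_0)}^2 .
\end{equation}

Let $k\in\mcK$, and let $F_k$ isolate $k$. In $\mathbf F_k\mathbf B_k\psi$, we separate the term $m=k$ and bound its $L^2(D_2)$ norm from below by Lemma \ref{Lspec}(iv). Together with \eqref{local}, this gives
\[
c\sqrt T\,\e^{3(d-1)/2}|g_k|\le M\|\mathbf B_k\psi\|_{L^2(D_1)}+\sqrt T\,\delta\sum_mB_k(m)|g_m| .
\]
By \eqref{sumB}, symmetry and Schur's test, the matrix $(B_k(m))$ has norm at most $CT^{-1}\e^{1-d}$ on $\ell^2$. Taking the $\ell^2(\mcK)$ norm and using \eqref{square} proves the lemma.
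\end{proof}

\subsection{Observability from open subsets of the boundary}

\begin{theorem}\label{Tnorm}
Let $d\ge2$, $\alpha_i\in[0,2)$ and $T>0$. Let $G\subset\Sigma$ be relatively open, and assume that $s_i=s_i(G)>0$ for $i=1,\dots,d$. Then there is $K=K(\alpha_1,\dots,\alpha_d,G)$ such that, for all $\vp^0\in H^{\mathbf s}$, the solution of \eqref{eq} satisfies
\[
K^{-1}\iint_G|\pt_{\nu_A}\vp|^2\df S\df t\le\sum_{i=1}^d\|(\mcA^{(i)})^{s_i/2}\vp^0\|_{L^2(\Omega)}^2\le K\iint_G|\pt_{\nu_A}\vp|^2\df S\df t .
\]
\end{theorem}

\begin{proof}
The first inequality follows from Lemmas \ref{Ldirect} and \ref{Lspec}(v). For the second, choose for each $i$ a face $\Gamma_i\in\{\Gamma_i^0,\Gamma_i^1\}$ of order $s_i$, a cube $U_i\subset\Gamma_i$ and an interval $I_i$ with $U_i\times I_i\subset G$. We may assume that the cubes have a common side $\e\le1$ and that the intervals have a common length $T'\le1$. Put
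\[
W(k)=\max_ik_i^{s_i},\qquad \mcK_i=\{k:\ k_i^{s_i}=W(k)\},\qquad \mathcal E^2=\sum_kW(k)^2|\vp_k^0|^2 .
\]
The sets $\mcK_i$ cover $(\N^*)^d$, and $\mathcal E$ is equivalent to $\|\vp^0\|_{\mathbf s}$.

Let $\theta=\min_ls_l$, which is larger than $\frac12$. For $k\in\mcK_i$ we have $k_i\ge W(k)\ge|k|^\theta$. So for each $\delta>0$, Proposition \ref{Ptang}, applied in the direction $i$, provides the multipliers required by Lemma \ref{Lreduce}, with some cost $M_\delta$.

By \eqref{trace}, the trace on $\Gamma_i$ has the coefficients $g_m=b^j_{i,m_i}\vp_m^0$, where $\Gamma_i=\Gamma_i^j$. Up to constants, $|g_m|$ is at most $W(m)|\vp_m^0|$ for all $m$, and at least $W(m)|\vp_m^0|$ for $m\in\mcK_i$. Applying Lemma \ref{Lreduce} and summing over $i$, we obtain
\begin{equation}\label{absorb}
\mathcal E\le\frac{C_1}{T'\e^{3d}}\Big(M_\delta\sum_{i=1}^d\|\pt_{\nu_A}\vp\|_{L^2(U_i\times I_i)}+\delta\,\mathcal E\Big),
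\end{equation}
where $C_1$ depends only on $\alpha_1,\dots,\alpha_d$. For small $\delta$, the last term is absorbed by the left-hand side.
\end{proof}

\begin{corollary}\label{Ciff}
Let $d\ge2$, $\alpha_i\in[0,2)$, $T>0$, and let $G\subset\Sigma$ be relatively open. Then \eqref{obs} holds for some $K$ if and only if $s_i(G)=1$ for all $i$. If all $\alpha_i$ are positive, this means that $G$ meets each of the sets $\Gamma_1^1\times(0,T),\dots,\Gamma_d^1\times(0,T)$.
\end{corollary}

\begin{proof}
Sufficiency is the case $\mathbf s=(1,\dots,1)$ of Theorem \ref{Tnorm}. For necessity, take $\vp^0=\Phi_k$ with $k_i=n$ and $k_l=1$ for $l\ne i$. The left-hand side of \eqref{obs} is at least $cn^2$. By \eqref{trace} and Lemma \ref{Lspec}(v), the right-hand side is at most a constant times $1+n^{2s_i(G)}$. Letting $n\to\infty$ gives $s_i(G)=1$. Finally, $s(\Gamma_i^0)<1$ when $\alpha_i>0$.
\end{proof}

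\begin{remark}
Let $d=2$ and $\alpha_1,\alpha_2\in(0,1)$, as in \cite{YGZZ}. Theorem \ref{Tnorm} then applies to every open set which meets a vertical and a horizontal side. For instance, a short segment of $\Gamma_1^1$ and a short segment of the degenerate side $\Gamma_2^0$ observe exactly the norm of $H^{\mathbf s}$ with $\mathbf s=(1,\frac{4-3\alpha_2}{4-2\alpha_2})$. The two segments may be observed during disjoint time intervals.
\end{remark}

\subsection{Cost of fast observation}

\begin{theorem}\label{Tcost}
Let $d\ge2$, $\bar\alpha<2$ and $q=3d^2+11d+11$. There are $C,c>0$, depending only on $d$ and $\bar\alpha$, such that the following holds for all $\alpha_i\in[0,\bar\alpha]$ and $0<T\le1$.
\begin{enumerate}
\item[\rm(i)] For each $i$, let $U_i\subset\Gamma_i^1$ be an open cube of side $\e\le1$, with edges parallel to the axes, and let $I_i$ be an interval of length $T$. Then, for all $\vp^0\in H_0^1(\Omega;A)$,
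\[
\|\vp^0\|_{H_0^1(\Omega;A)}^2\le\exp\Big(\frac C{\e^qT}\Big)\sum_{i=1}^d\iint_{U_i\times I_i}\Big|\frac{\pt\vp}{\pt\nu}\Big|^2\df S\df t .
\]
\item[\rm(ii)] If \eqref{obs} holds with $G=\Sigma$, then $K\ge ce^{c/T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Follow the proof of Theorem \ref{Tnorm} with $\Gamma_i=\Gamma_i^1$, $s_i=1$ and $T'=T$. Now $\mcK_i=\{k:k_i=|k|\}$, so Proposition \ref{Ptrans} can be used in place of Proposition \ref{Ptang}. By Lemma \ref{Lspec}(i) and (v), the constant $C_1$ in \eqref{absorb} and the constants in the equivalence of $\mathcal E$ with $\|\vp^0\|_{H_0^1(\Omega;A)}$ depend only on $d$ and $\bar\alpha$.

Take $r=c_1\e$ and $R=r^{-3}/T$, where $c_1=c_1(d,\bar\alpha)$ is small. Then $r\le r_0$, $(d+2)r/R\le T/8$ and $(d+1)r\le\e/8$. So \eqref{absorb} holds with
\[
\delta=e^{-R},\qquad M_\delta=\exp\big(r^{-(3d+8)(d+1)}R\big)=\exp(r^{-q}/T).
\]
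Put $x=(\e^3T)^{-1}\ge1$. If $c_1$ is small enough, then
\[
C_1T^{-1}\e^{-3d}\delta\le C_1x^de^{-x/c_1^3}\le\tfrac12 .
\]
Absorbing the last term of \eqref{absorb} and squaring gives (i).

(ii) We use finite speed of propagation, in the spirit of \cite{Miller}. Fix $f\in C_0^\infty(\frac13,\frac23)$ with $\|f\|_{L^2}=1$. Put $z=T-\im t$ and
\[
\vp(x,t)=\prod_{l=1}^d\vp_l(x_l,t),\qquad \vp_l(\cdot,t)=e^{-z\mcA^{(l)}}f .
\]
This function solves \eqref{eq}, and $\|\vp_l(\cdot,t)\|_{L^2}\le1$. Jensen's inequality gives
\[
\|\vp_l(\cdot,0)\|_{L^2}\ge e^{-T(\mcA^{(l)}f,f)}\ge c,
\]
and hence $\|\vp^0\|_{H_0^1(\Omega;A)}\ge c$.

For $g\in D(\mcA^{(l)})$ we have $\|x^{\alpha_l}g'\|_{H^1(0,1)}\le C\|\mcA^{(l)}g\|_{L^2}$. So the fluxes of $g$ at both endpoints are bounded by $C\|\mcA^{(l)}g\|_{L^2}$. In particular, the fluxes of $\cos(y\sqrt{\mcA^{(l)}})f$ are bounded uniformly in $y$. By Lemma \ref{Lspeed}, they vanish for $|y|\le\frac13$. Now
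\[
\vp_l(\cdot,t)=\frac1{\sqrt{4\pi z}}\int_\R e^{-y^2/(4z)}\cos\big(y\sqrt{\mcA^{(l)}}\big)f\df y ,
\]
and $\Real(1/z)\ge1/(2T)$ for $0\le t\le T$. The fluxes of $\vp_l(\cdot,t)$ are therefore at most
\[
CT^{-1/2}\int_{|y|\ge1/3}e^{-y^2/(8T)}\df y\le Ce^{-1/(144T)} .
\]
It follows that $\iint_\Sigma|\pt_{\nu_A}\vp|^2\df S\df t\le Ce^{-1/(72T)}$, which proves (ii).
\end{proof}

\begin{remark}
The exponent $q$ has not been optimized. We obtain no explicit constant in Theorem \ref{Tnorm} when degenerate faces are used. We do not treat observation sets which are merely measurable. If $s_i(G)=0$ for some $i$, the energy inequality fails by Corollary \ref{Ciff}, but we do not determine the weaker norm which is then observed.
\end{remark}

\section{Appendix}\label{S5}

\begin{proof}[Proof of Lemma \ref{Lspec}]
We omit the index $i$. The order $\mu$ ranges over a compact interval $[0,\bar\mu]$, and $1-\bar\alpha/2\le\kappa\le1$. We use the following classical facts \cite{Watson}, \cite[\S\S10.17, 10.21]{DLMF}.
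\begin{itemize}
\item The functions $\sqrt2\,J_\mu(j_{\mu,n}y)/|J_\mu'(j_{\mu,n})|$ form an orthonormal basis of $L^2((0,1),y\df y)$.
\item The zeros $j_{\mu,n}$ are simple, and are continuous and increasing in $\mu\geq0$. For fixed $\mu$, we have $j_{\mu,n}=\pi(n+\beta)+o(1)$, and $j_{\mu,n}^{1/2}|J_\mu'(j_{\mu,n})|\to\sqrt{2/\pi}$.
\item We have $2J_\mu=H_\mu^{(1)}+H_\mu^{(2)}$, where the Hankel functions are, respectively,
\[
\sqrt{\frac2{\pi z}}\,e^{\pm\im(z-\mu\pi/2-\pi/4)}\big(1+\epsilon_\pm(z)\big).
\]
Here $\epsilon_\pm$ are holomorphic for $\Real z>0$ and conjugate to each other for real $z$, and $|\epsilon_\pm(z)|\le C/|z|$ for $\Real z\ge1$, uniformly in $\mu\in[0,\bar\mu]$.
\end{itemize}

{\it Step 1. The eigenfunctions and {\rm(v)}.} The substitution $y=x^\kappa$ shows that the $\Phi_n$ form an orthonormal basis of $L^2(0,1)$ and solve $-(x^\alpha\Phi_n')'=\omega_n^2\Phi_n$. They vanish at $1$. By the power series of $J_\mu$,
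\[
\Phi_n(x)=x^{1-\alpha}g_n(x^{2-\alpha})\ \text{ if }\alpha<1,\qquad \Phi_n(x)=g_n(x^{2-\alpha})\ \text{ if }\alpha\ge1,
\]
where $g_n$ is entire. In both cases the weighted energy is finite.

If $\alpha<1$, a cutoff at scale $\delta$ near $0$ changes $\Phi_n$ by a function of energy $O(\delta^{1-\alpha})$. If $\alpha\ge1$, a logarithmic cutoff on $(\delta^2,\delta)$ changes it by a function of energy $O(1/|\log\delta|)$. These constants may depend on $n$ and $\alpha$. So $\Phi_n$ lies in the closure of $C_0^\infty(0,1)$, and the products $\Phi_k$ lie in $H_0^1(\Omega;A)$. Since they solve the eigenvalue equations in the sense of distributions, they are eigenfunctions of $\mcA^{(i)}$ and $\mcA$, respectively.

Direct differentiation gives $|\Phi_n'(1)|=\sqrt{2\kappa}\,\omega_n$. If $\alpha\ge1$, then $x^\alpha\Phi_n'(x)\to0$ as $x\to0$. If $\alpha<1$, then
\[
|b_n^0|=(1-\alpha)g_n(0)=\frac{(1-\alpha)\sqrt{2\kappa}\,(j_{\mu,n}/2)^\mu}{\Gamma(\mu+1)\,|J_\mu'(j_{\mu,n})|}.
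\]
This is comparable to $n^{\mu+1/2}$, and $\mu+\frac12=\frac{4-3\alpha}{4-2\alpha}$.

{\it Step 2. Proof of {\rm(i)--(iii)}.} For $\Real z>z_0$, with $z_0=z_0(\bar\alpha)$ large, put
\[
\vartheta(z)=z-\frac{\mu\pi}2-\frac\pi4+\frac1{2\im}\big(\log(1+\epsilon_+(z))-\log(1+\epsilon_-(z))\big).
\]
This function is holomorphic and is real on the real axis. By Cauchy's estimate, we may assume $|\vartheta'-1|\le\frac12$. On this half-plane, $J_\mu$ is the product of $\cos\vartheta$ and a nonvanishing function. So the zeros of $J_\mu$ in $(z_0,\infty)$ are the points where the increasing function $\vartheta/\pi+\frac12$ takes integer values.

Hence $\vartheta(j_{\mu,n})/\pi+\frac12-n$ is independent of $n$ as long as $j_{\mu,n}>z_0$. Letting $n\to\infty$ shows that it is zero. This proves (iii) with $\mcN(z)=\vartheta(z/\kappa)/\pi+\frac12$.

It also shows that, for $j_{\mu,n}>z_0$,
\[
j_{\mu,n}=\pi(n+\beta)+O(1/j_{\mu,n}),\qquad \tfrac{2\pi}3\le j_{\mu,n+1}-j_{\mu,n}\le2\pi .
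\]
Since $j_{\mu,n}\ge j_{0,n}$, this gives (i) and (ii) for all $n\ge n_0(\bar\alpha)$. The remaining $n$ are covered by continuity in $\mu$.

{\it Step 3. Proof of {\rm(iv)}.} The function $e(x)=\omega_n^2\Phi_n^2+x^\alpha(\Phi_n')^2$ satisfies $e'=-\alpha x^{\alpha-1}(\Phi_n')^2\le0$. Thus $e(x)\ge e(1)=2\kappa\omega_n^2$.

Choose $\zeta\in C_0^\infty(I)$ with $0\le\zeta\le1$, $\zeta=1$ on the middle half of $I$, and $|\zeta'|\le C/|I|$. Testing the equation with $\zeta^2\Phi_n$ gives
\[
\int\zeta^2x^\alpha(\Phi_n')^2\df x\le2\omega_n^2\int\zeta^2\Phi_n^2\df x+4\int(\zeta')^2\Phi_n^2\df x .
\]
Therefore
\[
\kappa\omega_n^2|I|\le\int\zeta^2e\df x\le\big(3\omega_n^2+C|I|^{-2}\big)\int_I\Phi_n^2\df x .
\]
Since $\omega_n\ge c$ and $|I|\le1$, (iv) follows.
\end{proof}

\end{document}
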